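# The Exact Order of Hölder Calmness of a Stationary Point Set Map in Quadratic Programming under Total Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Yao, and Yen proved that the stationary point set map of a quadratic program with one quadratic inequality constraint is Lipschitz-like and Robinson stable under certain determinant and sign conditions. We determine the best Hölder estimate relative to the unperturbed stationary set when these conditions are dropped. Assuming only the Mangasarian–Fromovitz Constraint Qualification, we compute at every stationary point the least $\nu\ge1$ for which the map is Hölder calm with exponent $1/\nu$ under perturbations of all the data. In dimension $n\ge2$, the values that occur are exactly the integers $1,\dots,\max\{3,n\}$ and the half-integers $\frac32,\frac52,\dots,\lfloor n/2\rfloor+\frac12$. We also find the values that occur for each prescribed constraint. For a ball in dimension $n\ge2$ they are $1$, $2$, and $3$.

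## 1 Introduction

Minimizing a quadratic function under one quadratic constraint is one of the simplest nonconvex problems with a curved feasible set. Its best known special case is the trust-region subproblem. We ask how far the stationary points of such a problem can move from the original stationary set when all the data are perturbed.

Huyen, Yao, and Yen [1, 2] gave conditions for the Lipschitz-like property and the Robinson stability of the stationary point set map $S$. For quadratic data [2, Theorem 4.1], their conditions at boundary points require a bordered Hessian to be nonsingular, and they extend work of Qui and Yen [3] on the trust-region subproblem. Either stability property implies, for $(x,w)$ near the reference pair $(\bar x,\bar w)$, the estimate
$$d(x,S(\bar w))\le \ell\,\|w-\bar w\|^{1/\nu}\qquad\text{whenever } x\in S(w) \tag{1}$$
with $\nu=1$.

Under the Mangasarian–Fromovitz Constraint Qualification alone, we find the least $\nu\ge1$ in (1) at every stationary point. Saddle points, nonisolated points, and zero multipliers are included. Two consequences show how far the results of [2] can be extended in this direction.

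- The best exponent valid for all problems in dimension $n\ge2$ is $1/\max\{3,n\}$. Thus a single quadratic constraint admits no dimension-free exponent.
- The least $\nu$ need not be an integer. The value $\frac32$ occurs already in the plane, and it requires a zero multiplier.

Several Hölder estimates are known. Gfrerer and Klatte [4] give sufficient conditions for upper Hölder stability of general programs. The error bounds of Li, Mordukhovich, and Pham [5] cover all polynomial systems, with exponents that are exponentially small in the dimension. Kurdyka–Łojasiewicz exponents have been obtained on the sphere by Gao, Liu, Chen, and Yuan [6] and by Chen, Pan, and Qi [7], and at minimizers on the ball by Jiang and Li [8]. Wang and Hu [9] prove upper Hölder continuity with exponent $\frac13$ for ball-constrained least squares. The closest work is that of Wu and Xia [10], who allow an arbitrary quadratic equality constraint and find sharp exponents at global and strict local minimizers. We show that orders above $3$ occur only at saddle points, which their analysis does not cover.

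Our main tool is the classical structure theory of symmetric matrix pencils, surveyed in [11] and applied to related problems by Jiang, Li, and Wu [12]. Lemmas 2.1 and 4.1 belong to that theory, and we include short proofs.

Section 2 formulates the problem and reduces it to a diagonal model. The exact order is computed in Section 3. Section 4 finds all the orders that occur and gives examples. Section 5 compares the results with those of [2] and [10]. The lemmas are proved in Section 6, and Section 7 concludes.

## 2 Preliminaries

We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$, and $N_\Omega(x)$ for the limiting normal cone, which is empty if $x\notin\Omega$. The notation $\varphi\lesssim\psi$ means that $\varphi$ is at most a constant times $\psi$ near the reference point. We write $\varphi\asymp\psi$ if also $\psi\lesssim\varphi$.

Let $w=(D,c,A,b,\alpha)$, where $D,A$ are symmetric $n\times n$ matrices, $c,b\in\mathbb R^n$, and $\alpha\in\mathbb R$. Put
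$$f_0(x,w)=\tfrac12x^TDx+c^Tx,\qquad F(x,w)=\tfrac12x^TAx+b^Tx+\alpha .$$
The problem $(QP_w)$ is to minimize $f_0(\cdot,w)$ over $C(w)=\{x\mid F(x,w)\le0\}$. Its stationary point set is
$$S(w)=\{x\mid 0\in\nabla_xf_0(x,w)+N_{C(w)}(x)\}.$$
Fix $\bar w=(\bar D,\bar c,\bar A,\bar b,\bar\alpha)$ and $\bar x\in S(\bar w)$. As in [2], we assume throughout that
$$F(\bar x,\bar w)=0\ \Longrightarrow\ a:=\bar A\bar x+\bar b\ne0. \tag{MFCQ}$$
Then, for $(x,w)$ near $(\bar x,\bar w)$, one has $x\in S(w)$ if and only if there is a multiplier $\mu\ge0$ with
$$\nabla_xf_0(x,w)+\mu\nabla_xF(x,w)=0,\qquad F(x,w)\le0,\qquad \mu F(x,w)=0 .$$
The multiplier is unique and depends continuously on $(x,w)$. We denote it by $\lambda$ at $(\bar x,\bar w)$.

For $\nu\ge1$, we call $S$ *calm of order $\nu$* at $(\bar w,\bar x)$ if (1) holds for some $\ell>0$ and all $(x,w)$ near $(\bar x,\bar w)$. The least such $\nu$ is the *exact order*. Its existence is part of Theorem 3.1.

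If $F(\bar x,\bar w)<0$, nearby stationary points satisfy $\|\bar D(x-\bar x)\|\lesssim\|w-\bar w\|$. Projecting onto $\bar x+\ker\bar D$ shows that the exact order is $1$.

From now on, let $F(\bar x,\bar w)=0$. A translation of $x$ acts on $w$ by a linear isomorphism, so we may take $\bar x=0$. Set $H=\bar D+\lambda\bar A$ and
$$\mathcal H=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}\bar A&a\\a^T&0\end{pmatrix},\qquad M(t)=\mathcal H+t\mathcal A,\qquad \bar\xi=(0,\dots,0,1)^T.$$
The variable $t$ stands for $\mu-\lambda$. It ranges over $T=[-\lambda,\infty)$, so small values of $t$ have either sign if $\lambda>0$ and are nonnegative if $\lambda=0$.

**Lemma 2.1.** *There is an invertible real matrix $P(t)$, analytic near $t=0$, such that*
$$P(t)^TM(t)P(t)=\Delta(t):=\operatorname{diag}(\varepsilon_1t^{k_1},\dots,\varepsilon_{n+1}t^{k_{n+1}}).$$
*Here $\varepsilon_i=\pm1$ and $k_i\in\{0,1,2,\dots\}\cup\{\infty\}$, and $t^\infty$ means $0$.*

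The finite positive $k_i$ are the sizes of the Jordan blocks of the pencil at $t=0$. Fix any such $P$, and define
$$I_k=\{i\mid k_i=k\},\qquad Q_k(z)=\sum_{i\in I_k}\varepsilon_iz_i^2,\qquad \bar z=P(0)^{-1}\bar\xi,\qquad \kappa=\min\{k_i\mid \bar z_i\ne0\}.$$
Since $\mathcal H\bar\xi=0$, we have $\kappa\ge1$. For finite $\kappa$, put $\sigma=Q_\kappa(\bar z)$. Writing $u(t)=P(t)z(t)$, one sees that $\kappa$ is the largest order of vanishing of $M(t)u(t)$ at $0$ among analytic curves with $u(0)=\bar\xi$.

Let $\Theta=\{0\}$ if $\lambda>0$ and $\Theta=(-\infty,0]$ if $\lambda=0$. The residual and the solution set of the diagonal model are
$$\rho(z,t)=\|\Delta(t)z\|+\Big|\sum_{1\le k<\infty}kt^{k-1}Q_k(z)\Big|, \tag{2}$$
$$Z=\{(z,0)\mid z_i=0\ (i\in I_0),\ Q_1(z)\in\Theta\}\ \cup\ \{(z,t)\mid t\in T,\ z_i=0\ (k_i<\infty)\}. \tag{3}$$

**Lemma 2.2.** *For $\nu\ge1$, the following are equivalent.*

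(i) *$S$ is calm of order $\nu$ at $(\bar w,\bar x)$.*

(ii) *$d(x,S(\bar w))\lesssim d\big(0,\nabla_xf_0(x,\bar w)+N_{C(\bar w)}(x)\big)^{1/\nu}$ for $x$ near $\bar x$.*

(iii) *$d((z,t),Z)\lesssim\rho(z,t)^{1/\nu}$ for $(z,t)$ near $(\bar z,0)$ with $t\in T$.*

For $\nu=1$, statement (ii) is the inequality defining Robinson stability in [2], taken at $w=\bar w$. The proof that (i) implies (ii) perturbs only $c$. Hence all the lower bounds below hold even when only the linear term of the objective is perturbed.

## 3 The Exact Order of Calmness of the Stationary Point Set Map

For $\kappa\ge2$, we use three conditions whose form depends on the multiplier. Condition (C) is needed only when $\kappa<\infty$ and $\sigma\ne0$.

| | $\lambda>0$ | $\lambda=0$ |
|---|---|---|
| (A) | $I_1\ne\emptyset$ | $\varepsilon_j=1$ for some $j\in I_1$ |
| (B) | $I_2\ne\emptyset$ | $\varepsilon_j=-1$ for some $j\in I_2$, and $Q_2(\bar z)\le0$ |
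| (C) | $I_{\kappa-1}\ne\emptyset$ | $\varepsilon_j\sigma<0$ for some $j\in I_{\kappa-1}$ |

Let $k_*$ be the largest finite $k_i$. It exists because $M\not\equiv0$. Put
$$\nu_1=\begin{cases}\kappa&\text{if }\kappa<\infty,\ \sigma=0,\\ \kappa-\frac12&\text{if }\kappa<\infty,\ \sigma\ne0,\text{ and (C) holds},\\ \kappa-1&\text{if }\kappa<\infty,\ \sigma\ne0,\text{ and (C) fails},\\ k_*+1&\text{if }\kappa=\infty,\end{cases}
\qquad
\nu_2=\begin{cases}1&\text{if (A) fails},\\2&\text{if (A) holds and (B) fails},\\3&\text{if (A) and (B) hold}.\end{cases} \tag{4}$$
The number $\nu_1$ will control the multiplier, and $\nu_2$ will control the distance to the cone $\{Q_1\in\Theta\}$.

### 3.1 Upper Estimates

Let $(z,t)$ be near $(\bar z,0)$ with $t\in T$, and write $\rho=\rho(z,t)$. We may assume $|t|\le1$ and $\rho\le1$. By (2),
$$|t^{k_i}z_i|\le\rho\quad(k_i<\infty),\qquad \Big|\sum_{1\le k<\infty}kt^{k-1}Q_k(z)\Big|\le\rho. \tag{5}$$
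Split $y=(z_i)_{i\in I_1}$ into $(y_+,y_-)$ according to the signs $\varepsilon_i$, so that $Q_1(z)=\|y_+\|^2-\|y_-\|^2$. Define
$$\delta=\big|\|y_+\|-\|y_-\|\big|\ \text{ if }\lambda>0,\qquad \delta=\max\{0,\|y_+\|-\|y_-\|\}\ \text{ if }\lambda=0 .$$
Shortening the longer of $y_+,y_-$ by $\delta$ brings $Q_1$ into $\Theta$; the same step appears in [10, Corollary 3]. If we also replace $t$ and the coordinates in $I_0$ by zero, we reach a point of $Z$. Therefore
$$d((z,t),Z)\lesssim\rho+\delta+|t|. \tag{6}$$
The definition of $\delta$ and (5) also give
$$\delta^2\le\delta\|y\|\le d(Q_1(z),\Theta)\lesssim\rho+|t|. \tag{7}$$

**Case 1: $\kappa=1$.** Here $\|y\|$ is bounded away from zero. Thus $|t|\lesssim\rho$ by (5), and $\delta\lesssim\rho$ by (7). So $d((z,t),Z)\lesssim\rho$.

In the remaining cases $\kappa\ge2$, and we first show that
$$d((z,t),Z)\lesssim\rho^{1/\nu_2}+|t|. \tag{8}$$
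If $\nu_2=1$, then $\delta=0$. If $\nu_2=3$, then (5) and (7) give
$$\delta^3\le\delta\|y\|^2\lesssim\rho+|t|\,\|y\|\lesssim\rho .$$
If $\nu_2=2$, then (B) fails. So either $Q_2\equiv0$, or $\lambda=0$ and $tQ_2(z)\ge0$ near $(\bar z,0)$. In both situations (5) gives $d(Q_1(z),\Theta)\lesssim\rho+t^2$, whence $\delta\lesssim\rho^{1/2}+|t|$. Now (8) follows from (6).

**Case 2: $2\le\kappa<\infty$.** We claim that $|t|^{\nu_1}\lesssim\rho$. Some coordinate with index in $I_\kappa$ stays away from zero, so $|t|^\kappa\lesssim\rho$. This proves the claim if $\sigma=0$.

Let $\sigma\ne0$. The terms with $k\ge\kappa$ in the sum in (5) add up to $t^{\kappa-1}(\kappa\sigma+o(1))$. Put $l=\kappa-1$ if (C) holds and $l=\kappa-2$ otherwise, so that $\nu_1=(\kappa+l)/2\ge\kappa-1$. When (C) fails, either the term with $k=\kappa-1$ is absent, or $t\ge0$ and its product with $\sigma$ is nonnegative. It then causes no cancellation. Hence
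$$|t|^{\kappa-1}\lesssim\rho+\sum_{1\le k_i\le l}|t|^{k_i-1}z_i^2 .$$
If the largest term on the right is $\rho$, then $|t|^{\kappa-1}\lesssim\rho$. If it is the term with index $i$, multiplication by $|t|^{k_i+1}$ gives
$$|t|^{\kappa+l}\le|t|^{\kappa+k_i}\lesssim(t^{k_i}z_i)^2\le\rho^2 .$$
This proves the claim. With (8), we obtain $d((z,t),Z)\lesssim\rho^{1/\max\{\nu_1,\nu_2\}}$.

**Case 3: $\kappa=\infty$.** Put $\eta=\max\{|z_i|\mid k_i<\infty\}$. The second set in (3) gives $d((z,t),Z)\lesssim\eta$. By (5), $|t|^{k_*}\eta\le\rho$, so $\min\{|t|,\eta\}\le\rho^{1/\nu_1}$. With (8), we again obtain $d((z,t),Z)\lesssim\rho^{1/\max\{\nu_1,\nu_2\}}$.

### 3.2 Lower Estimates

Let $\kappa\ge2$. We show that statement (iii) of Lemma 2.2 fails if $1\le\nu<\max\{\nu_1,\nu_2\}$. Below, $e_j$ is the $j$th coordinate vector and $s\downarrow0$.

*The bound $\nu\ge\nu_1$ for $\kappa<\infty$.* All points of $Z$ near $(\bar z,0)$ have $t=0$, so $d((z,t),Z)\ge|t|$ near $(\bar z,0)$. At $(\bar z,s)$ we have $\rho=O(s^{\kappa-1})$, and $\rho=O(s^\kappa)$ if $\sigma=0$. This settles the first and third lines in the definition of $\nu_1$.

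If $\sigma\ne0$ and (C) holds, we can choose $j\in I_{\kappa-1}$ and $t=\pm s\in T$ with $\varepsilon_j\sigma t<0$. Put
$$z=\bar z+\theta e_j,\qquad\text{where }(\kappa-1)\varepsilon_j\theta^2=-\kappa\sigma t .$$
The terms with $k=\kappa-1$ and $k=\kappa$ in (2) cancel, so the sum is $O(s^\kappa)$. Also $\|\Delta(t)z\|=O(s^{\kappa-1/2})$. Hence $\rho=O(s^{\kappa-1/2})$, as required.

*The bound $\nu\ge\nu_1$ for $\kappa=\infty$.* We may assume $k_*\ge1$. Take $j\in I_{k_*}$ and $(z,t)=(\bar z+se_j,s)$. Then $\rho=O(s^{k_*+1})$. Every $(z',t')\in Z$ has $t'=0$ or $z'_j=0$, so $d((z,t),Z)\ge s$.

*The bound $\nu\ge\nu_2$.* We may assume (A). Choose $j\in I_1$, with $\varepsilon_j=1$ if $\lambda=0$. The closed cone $\{Q_1\in\Theta\}$ does not contain $e_j$, but it contains the $z$-component of every point of $Z$. Hence $d((z,t),Z)\gtrsim s$ whenever the $I_1$-coordinates of $z$ agree with those of $se_j$. At $(\bar z+se_j,0)$ we have $\rho=s^2$, so $\nu\ge2$.

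Suppose that (B) also holds. An arbitrarily small change of one coordinate of $\bar z$ in $I_2$ gives a point $\tilde z$ with $Q_2(\tilde z)\ne0$, and with $Q_2(\tilde z)<0$ if $\lambda=0$. Fix such a point with $(\tilde z,0)$ interior to the neighborhood in (iii). Put
$$z=\tilde z+se_j,\qquad t=-\frac{\varepsilon_js^2}{2Q_2(\tilde z)}\in T .$$
The sum in (2) is $O(s^4)$, and $\|\Delta(t)z\|=O(s^3)$. Thus $\nu\ge3$.

Together with Lemma 2.2, these estimates prove our first main result.

**Theorem 3.1.** *Let $\bar x\in S(\bar w)$ satisfy (MFCQ). The exact order of calmness of $S$ at $(\bar w,\bar x)$ exists and equals:*

(a) *$1$, if $F(\bar x,\bar w)<0$;*

(b) *$1$, if $F(\bar x,\bar w)=0$ and $\kappa=1$;*

(c) *$\max\{\nu_1,\nu_2\}$, with $\nu_1,\nu_2$ given by (4), if $F(\bar x,\bar w)=0$ and $\kappa\ge2$.*

## 4 Applications to Prescribed Constraints

We now fix the constraint and a boundary point $\bar x$ with $a\ne0$, and let the objective vary. Let $p$ and $q$ be the numbers of positive and negative squares of the form $x^T\bar Ax$ on the tangent space $a^\perp$. These count the nonzero principal curvatures of the boundary by sign.

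The vectors $\bar\xi$ and $(a,0)$ span a plane on which $\mathcal A$ has one positive and one negative square. On its $\mathcal A$-orthogonal complement, $\mathcal A$ is congruent to the restriction of $\bar A$ to $a^\perp$. So $\mathcal A$ has $p+1$ positive and $q+1$ negative eigenvalues.

Call a subspace *balanced* if $\mathcal A$ is nondegenerate on it and its numbers of positive and negative squares there differ by at most one. The largest dimension of a balanced subspace is
$$K=\min\{p+q+2,\ 2\min\{p,q\}+3\}. \tag{9}$$
Let $E_k$ be the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere. Write the $i$th column of $P(t)$ as $u_i(t)=\sum_{r\ge0}t^ru_{i,r}$.

**Lemma 4.1.** *For $0\le r<k_i$ and $0\le r'<k_j$,*
$$u_{i,r}^T\mathcal Au_{j,r'}=\begin{cases}\varepsilon_i&\text{if }i=j,\ k_i<\infty,\ r+r'=k_i-1,\\0&\text{otherwise.}\end{cases}$$

Thus, for finite $k_i$, the spaces $V_i=\operatorname{span}\{u_{i,r}\mid r<k_i\}$ are mutually $\mathcal A$-orthogonal, with Gram matrices $\varepsilon_iE_{k_i}$. Each is balanced. For odd $k_i$, its extra square has the sign $\varepsilon_i$. The next lemma is a converse.

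**Lemma 4.2.** *Let $(k_1,\varepsilon_1),\dots,(k_m,\varepsilon_m)$ be given, with positive integers $k_i$, signs $\varepsilon_i$, and $k_1\ge2$. Suppose that $\bigoplus_i\varepsilon_iE_{k_i}$ has at most $p+1$ positive and at most $q+1$ negative eigenvalues. Then, for every $\lambda\ge0$, there is an objective for which $\bar x$ is stationary with multiplier $\lambda$ and Lemma 2.1 holds with these pairs, with $k_i=0$ for $i>m$, and with $\bar z=e_1$.*

We first find the restrictions that Lemma 4.1 places on (4). Let $\kappa\ge2$.

- If $\kappa<\infty$, then $\kappa\le K$.
- If $\kappa<\infty$ and $\sigma=0$, there are two spaces $V_i$ of dimension $\kappa$ with opposite signs. Their sum is balanced, so $2\kappa\le K$.
- If $\nu_1=\kappa-\frac12$, there are spaces $V_i$ of dimensions $\kappa$ and $\kappa-1$. Their sum is balanced, so $2\kappa-1\le K$.
- If $\kappa=\infty$, then $\bar\xi$ is a combination of the vectors $u_{i,0}$ with $k_i=\infty$. So it is $\mathcal A$-orthogonal to $V=\bigoplus_{k_i<\infty}V_i$. Since $\bar\xi^T\mathcal A\bar\xi=0$ and $\mathcal A\bar\xi\ne0$, the $\mathcal A$-orthogonal complement of $V$ contains a balanced plane. Hence $k_*+2\le K$.

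In all cases $\nu_1\le K-1$, and $\nu_1=j+\frac12$ with $j$ an integer requires $2j+1\le K$. If $\nu_2>1$, then $I_1\ne\emptyset$, and the same subspaces show that $\operatorname{rank}\mathcal A\ge3$, that is, $p+q\ge1$.

The order $\frac32$ requires $\kappa=2$, with (C) true and (A) false. This forces $\lambda=0$ and $\varepsilon_j=-1$ for some $j\in I_1$. Then $\mathcal A$ has at least two negative eigenvalues, so $q\ge1$.

Conversely, Lemma 4.2 and Theorem 3.1 realize the following orders. Where no signs are shown, they are chosen to satisfy the hypothesis of Lemma 4.2, which is possible because the total size is at most $K$ and at most one size is odd.

| Sizes $k_i$ | $\lambda$ | Available when | Exact order |
|---|---|---|---|
| $k$ | $1$ | $2\le k\le K$ | $k-1$ |
| $2,\ 1$ | $1$ | $p+q\ge1$ | $3$ |
| $j+1,\ j$ | $1$ | $j\ge2,\ 2j+1\le K$ | $j+\frac12$ |
| $2,\ 1$, with signs $+,-$ | $0$ | $q\ge1$ | $\frac32$ |

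We have proved our second main result.

**Theorem 4.1.** *Fix $(\bar A,\bar b,\bar\alpha)$ and $\bar x$ with $F(\bar x,\bar w)=0$ and $\bar A\bar x+\bar b\ne0$. Let $(\bar D,\bar c)$ range over all objectives for which $\bar x$ is stationary. If $p=q=0$, the exact order is always $1$. Otherwise, with $K$ given by (9), the exact orders that occur are precisely:*

(a) *the integers $1,2,\dots,\max\{3,K-1\}$;*

(b) *the numbers $j+\frac12$, where $j$ is an integer with $2\le j\le(K-1)/2$;*

(c) *the number $\frac32$, if $q\ge1$.*

*The order $\frac32$ occurs only when $\lambda=0$.*

Since $p+q\le n-1$, we have $K\le n+1$. Equality holds for $p=\lfloor(n-1)/2\rfloor$ and $q=\lceil(n-1)/2\rceil$. For a ball, $(p,q)=(n-1,0)$. This gives the following.

**Corollary 4.1.** *Let $n\ge2$. Over all problems $(QP_{\bar w})$ in $\mathbb R^n$ and all stationary points satisfying (MFCQ), the exact orders form the set*
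$$\{1,2,\dots,\max\{3,n\}\}\ \cup\ \{\tfrac32,\tfrac52,\dots,\lfloor n/2\rfloor+\tfrac12\}.$$
*If the feasible set is a ball of positive radius, they form the set $\{1,2,3\}$.*

In the examples below, $\bar x=0$.

**Example 4.1** (order $n$). Let $n\ge3$. With the convention $x_0=1$, put
$$F(x,\bar w)=\frac12\sum_{i=0}^nx_ix_{n-i},\qquad f_0(x,\bar w)=-F(x,\bar w)-\frac12\sum_{i=1}^nx_ix_{n+1-i}.$$
Then $\lambda=1$. Add a small constant $\alpha$ to the constraint and keep the objective fixed. With multiplier $1+t$, the stationarity equations read $x_i=tx_{i-1}$ for $1\le i\le n$. So the stationary points near $0$ are exactly
$$x=(t,t^2,\dots,t^n),\qquad\text{where }\tfrac{n+1}2\,t^n=-\alpha .$$
Their norm is of order $|\alpha|^{1/n}$, which attains the bound of Corollary 4.1.

For even $n$ and $\alpha>0$, there is no stationary point near $0$, although the boundary contains points with norm and residual $O(\alpha)$. Hence the Robinson inequality with $d(x,S(w))$ on the left fails for every positive exponent. This is why (1) measures the distance to $S(\bar w)$.

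**Example 4.2** (order $\frac32$). Minimize $-\frac12x_2^2$ subject to $x_2-\frac12x_1^2\le0$. Here $\lambda=0$, and $S(\bar w)$ is the $x_1$-axis. The point $(s,\frac12s^2)$ is stationary for $c=(\frac12s^3,0)$, with multiplier $\frac12s^2$. Its distance from $S(\bar w)$ is $\frac12s^2\asymp\|c\|^{2/3}$. These data realize the last row of the table, so the exact order is $\frac32$.

**Example 4.3** (order $\frac52$ with $\lambda=1$). In $\mathbb R^4$, put
$$F(x,\bar w)=x_2+\tfrac12x_1^2+x_3x_4,\qquad f_0(x,\bar w)=-F(x,\bar w)-x_1x_2-\tfrac12x_4^2 .$$
These data realize the sizes $3,2$. Near $0$, the set $S(\bar w)$ is the $x_3$-axis. For $t=-\frac23s^2$, the boundary point $(t,t^2,s,ts)$ is stationary for $c=\bar c-t^2se_3$. Thus a perturbation of size $\asymp|s|^5$ produces a displacement of size $\asymp s^2$.

## 5 Comparison with Results Obtained by Other Approaches

At a boundary point, the sufficient conditions of [2, Theorem 4.1] require
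$$\det\begin{pmatrix}H&a\\a^T&0\end{pmatrix}\ne0 .$$
Theorem 3.1 tells exactly how much this can be relaxed if one asks only for the linear estimate (1).

**Proposition 5.1.** *Let $\bar x\in S(\bar w)$, $F(\bar x,\bar w)=0$, and $a\ne0$. Then $S$ is calm of order $1$ at $(\bar w,\bar x)$ if and only if one of the following holds.*

(a) *The vector $a$ is not in the range of $H$.*

(b) *$a=Hv$ for some $v$ with $a^Tv\ne0$, and $x^T\bar Ax=0$ on $\ker H$.*

(c) *$\lambda=0$, $a=Hv$ for some $v$ with $a^Tv>0$, and $x^T\bar Ax\le0$ on $\ker H$.*

(d) *The rank of $M(t)$ is constant for $t$ near $0$.*

*Proof.* By Theorem 3.1, the order is $1$ in exactly three situations:

1. $\kappa=1$;
2. $\kappa=\infty$ and $k_*=0$;
3. $\kappa=2$, $\sigma\ne0$, and both (A) and (C) fail.

The second is (d). The description of $\kappa$ in Section 2 shows that $\kappa\ge2$ if and only if $\mathcal Hu=-\mathcal A\bar\xi$ is solvable. So the first is (a).

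Let $a=Hv$ and $u(t)=\bar\xi-t(v,0)$. Then $M(t)u(t)=O(t^2)$ and $u(t)^TM(t)u(t)=-t^2a^Tv+O(t^3)$. For $z(t)=P(t)^{-1}u(t)$, the first relation gives $z(t)^T\Delta(t)z(t)=t^2Q_2(\bar z)+O(t^3)$. Thus $Q_2(\bar z)=-a^Tv$.

By Lemma 4.1, $Q_1$ represents $\mathcal A$ on $\ker\mathcal H=\ker H\times\mathbb R$. On this space $\mathcal A$ reduces to $x^T\bar Ax$, because $a\perp\ker H$. The third situation therefore means that $a^Tv\ne0$ and either $I_1=\emptyset$, or $\lambda=0$, $\sigma<0$, and all signs in $I_1$ are negative. These are (b) and (c). $\square$

For instance, [2, Example 4.2] exhibits a circle of stationary points at which $S$ is not Lipschitz-like. There $H=\operatorname{diag}(8,0,0)$ and (a) holds, so $S$ is still calm of order $1$.

At global minimizers on a quadric, the gradient inequality and the growth estimate of Wu and Xia [10] combine to give residual bounds with exponent $1$ or $\frac13$. The next result explains why larger orders do not appear there.

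**Proposition 5.2.** *Let $\bar x\in S(\bar w)$, $F(\bar x,\bar w)=0$, and $a\ne0$. If the form $x^THx$ has $\iota$ negative squares on $a^\perp$, the exact order is at most $2\iota+3$. In particular, it is at most $3$ at a local minimizer.*

*Proof.* Since $M(t)u_i(t)=O(t^{k_i})$, we have $\mathcal Hu_{i,0}=0$ if $k_i\ge1$, and $\mathcal Hu_{i,r}=-\mathcal Au_{i,r-1}$ for $1\le r<k_i$. By Lemma 4.1, the nonzero spaces $V_i$ are $\mathcal H$-orthogonal, and $\mathcal H$ has at least $\lfloor(k_i-1)/2\rfloor$ negative squares on $V_i$. In total, $\mathcal H$ has at most $\iota+1$ negative squares.

For $2\le\kappa<\infty$ this gives $\kappa-1\le2\iota+3$. If $\nu_1>\kappa-1$, there is a second space of dimension $\kappa$ or $\kappa-1$. Then $\kappa-2\le\iota+1$, and $\nu_1\le\iota+3$.

If $\kappa=\infty$, then $V$ is $\mathcal A$-orthogonal to $\bar\xi$, so $V\subset a^\perp\times\mathbb R$. There $\mathcal H$ has $\iota$ negative squares, and hence $k_*+1\le2\iota+3$.

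Since $\nu_2\le3$, the bound follows. At a local minimizer, the second-order necessary condition gives $\iota=0$. $\square$

## 6 Appendices

*Proof of Lemma 2.1.* Take an entry of $M$ with the least order of vanishing at $0$. We may assume that it is diagonal. Indeed, if the least order is attained only off the diagonal, say at $(i,j)$, we add row and column $j$ to row and column $i$.

This entry divides all the others in the ring of analytic germs, so symmetric elimination clears its row and column. Repeat until the remaining block is empty or zero. Each nonzero diagonal entry then has the form $\pm t^k\varphi(t)$ with $\varphi(0)>0$. Divide the corresponding column of $P$ by $\sqrt\varphi$. $\square$

*Proof of Lemma 2.2.* Write $F(x)=F(x,\bar w)=a^Tx+\frac12x^T\bar Ax$, and put
$$g(x,t)=Hx+t(\bar Ax+a),\qquad R(x,t)=\|g(x,t)\|+|F(x)| .$$
Thus $g(x,t)$ is the gradient of the Lagrangian with multiplier $\lambda+t$. Let $X$ consist of the zeros of $R$ with $t\in T$ and, if $\lambda=0$, also of the pairs $(x,0)$ with $Hx=0$ and $F(x)\le0$. Near the origin, $X$ is the set of pairs $(x,t)$ such that $x\in S(\bar w)$ has multiplier $\lambda+t$. We use the intermediate statement

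(iv) $d((x,t),X)\lesssim R(x,t)^{1/\nu}$ for $(x,t)$ near $0$ with $t\in T$.

**(i) implies (ii).** If $v\in\nabla_xf_0(x,\bar w)+N_{C(\bar w)}(x)$, then $x$ is stationary after $\bar c$ is replaced by $\bar c-v$. This gives (ii) for small residuals. For residuals bounded away from zero, use $d(x,S(\bar w))\le\|x\|$.

**(ii) implies (iv).** Since $a\ne0$, there is $\tilde x$ with $F(\tilde x)=0$ and $\|\tilde x-x\|\lesssim|F(x)|$. The residual at $\tilde x$ is at most $\|g(\tilde x,t)\|\lesssim R(x,t)$. So there is $(x',t')\in X$ near $0$ with $\|x'-x\|\lesssim R(x,t)^{1/\nu}$. Finally, $(t-t')(\bar Ax'+a)=g(x',t)$, which gives
$$|t-t'|\lesssim R(x,t)+\|x'-x\| .$$

**(iv) implies (i).** Let $x\in S(w)$ have multiplier $\lambda+t$, and put $\epsilon=\|w-\bar w\|$. Then $t$ is small and $\|g(x,t)\|\lesssim\epsilon$. If $F(x,w)=0$, then $R(x,t)\lesssim\epsilon$, and (iv) applies.

Otherwise $\lambda=t=0$, $\|Hx\|\lesssim\epsilon$, and $F(x)\lesssim\epsilon$. The projection $\tilde x$ of $x$ onto $\ker H$ satisfies $\|\tilde x-x\|\lesssim\epsilon$. If $F(\tilde x)\le0$, then $\tilde x\in S(\bar w)$. If not, then $R(\tilde x,0)=F(\tilde x)\lesssim\epsilon$, and (iv) applies to $(\tilde x,0)$.

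**(iv) is equivalent to (iii).** Put $L(x,t)=\frac12x^THx+tF(x)$, so that $\nabla L=(g,F)$. The Łojasiewicz inequality [13] states that a real analytic function with $L(0)=0$ satisfies $|L|^\theta\lesssim\|\nabla L\|$ near $0$ for some $\theta\in(0,1)$. In particular, $|L|\lesssim R$. For $\xi=(x,1)$, direct calculation gives
$$M(t)\xi=(g,\ 2L-x^Tg),\qquad \xi^T\mathcal A\xi=2F(x).$$
Hence
$$R(x,t)\asymp\|M(t)\xi\|+|\xi^T\mathcal A\xi|. \tag{10}$$

The equation $P(t)z=\tau\,(x,1)$ defines an analytic diffeomorphism $(z,t)\mapsto(x,t,\tau)$ from a neighborhood of $(\bar z,0)$ onto a neighborhood of $(0,0,1)$. For $\zeta=P(t)z$, we have
$$\Delta(t)z=P(t)^TM(t)\zeta,\qquad z^T\Delta'(t)z=\zeta^T\mathcal A\zeta+2(P'(t)z)^TM(t)\zeta. \tag{11}$$
The sum in (2) equals $z^T\Delta'(t)z$. So (10) and (11) give $\rho(z,t)\asymp R(x,t)$.

The zeros of $\rho$ with $t\in T$ are given by (3) with $\Theta=\{0\}$. By (11), the conditions $Hx=0$, $F(x)\le0$ correspond at $t=0$ to $z_i=0$ $(i\in I_0)$, $Q_1(z)\le0$. Thus the diffeomorphism maps $Z$ locally onto $X\times\mathbb R$. Therefore $d((z,t),Z)\asymp d((x,t),X)$, and the equivalence follows. $\square$

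*Proof of Lemma 4.1.* Let $v_i(t)$ be the $i$th column of $(P(t)^{-1})^T$, and let $\Delta_i(t)=\varepsilon_it^{k_i}$. Then $M(t)u_i(t)=\Delta_i(t)v_i(t)$. Since $M(t)-M(s)=(t-s)\mathcal A$,
$$(t-s)\,u_i(s)^T\mathcal Au_j(t)=\Delta_j(t)\,u_i(s)^Tv_j(t)-\Delta_i(s)\,v_i(s)^Tu_j(t).$$
Both scalar products on the right equal the Kronecker symbol $\delta_{ij}$ when $s=t$. So each differs from $\delta_{ij}$ by an analytic multiple of $t-s$. Dividing by $t-s$ gives
$$u_i(s)^T\mathcal Au_j(t)=\delta_{ij}\,\frac{\Delta_i(t)-\Delta_i(s)}{t-s}+\Delta_j(t)\varphi(s,t)+\Delta_i(s)\psi(s,t)$$
with $\varphi,\psi$ analytic. Compare the coefficients of $s^rt^{r'}$. $\square$

*Proof of Lemma 4.2.* We first choose vectors $u_{i,r}$, for $1\le i\le m$ and $0\le r<k_i$, whose Gram matrix for $\mathcal A$ is $\bigoplus_i\varepsilon_iE_{k_i}$. Put $u_{1,0}=\bar\xi$. In the span of $\bar\xi$ and $(a,0)$, choose $u_{1,k_1-1}$ to be $\mathcal A$-isotropic with $\bar\xi^T\mathcal Au_{1,k_1-1}=\varepsilon_1$. The $\mathcal A$-orthogonal complement of this plane has $p$ positive and $q$ negative squares. By the hypothesis and Sylvester's law of inertia, the remaining vectors can be chosen in it.

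Let $V$ be the span of all the $u_{i,r}$, and let $V'$ be its $\mathcal A$-orthogonal complement. Define a symmetric form $\mathcal H$ on $V\oplus V'$ that is positive definite on $V'$, makes $V$ and $V'$ orthogonal, and satisfies
$$u_{i,r}^T\mathcal Hu_{j,r'}=\begin{cases}-\varepsilon_i&\text{if }i=j,\ r+r'=k_i,\\0&\text{otherwise.}\end{cases}$$
Then $\mathcal H\bar\xi=0$, so $\mathcal H=\operatorname{diag}(H,0)$ for a symmetric matrix $H$. In the coordinates with $\bar x=0$, put $\bar D=H-\lambda\bar A$ and $\bar c=-\lambda a$. Then $\bar x$ is stationary with multiplier $\lambda$.

For $u_i(t)=\sum_{r<k_i}t^ru_{i,r}$, the two Gram matrices give
$$u_{j,r'}^TM(t)u_i(t)=\begin{cases}\varepsilon_it^{k_i}&\text{if }j=i,\ r'=0,\\0&\text{otherwise.}\end{cases}$$
Hence $u_j(t)^TM(t)u_i(t)=\delta_{ij}\varepsilon_it^{k_i}$. Moreover, each $u_i(t)$ is $M(t)$-orthogonal to
$$Y=\operatorname{span}\{u_{j,r'}\mid r'\ge1\}\oplus V' .$$
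The form $M(0)$ is nondegenerate on $Y$. Diagonalizing $M(t)$ on $Y$ as in Lemma 2.1 therefore supplies the remaining columns of $P(t)$, all with $k_i=0$. The first column of $P(0)$ is $\bar\xi$, so $\bar z=e_1$. $\square$

## 7 Conclusions

For quadratic programs with one quadratic inequality constraint, we have computed the exact order of Hölder calmness of the stationary point set map at every point satisfying (MFCQ). The same order governs the Robinson inequality at the reference parameter. It is an integer or a half-integer, and its possible values are determined by the signs of the principal curvatures of the constraint boundary. The examples show that the exponent $1/\max\{3,n\}$ cannot be improved in dimension $n\ge2$.

The estimates are local, and their constants depend on the data. We have not computed the best constant $\ell$ in (1), and we do not know the exact order at points where the gradient of the active constraint vanishes.
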